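\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\G}{\boldsymbol G}
\newcommand{\HH}{\boldsymbol H}
\newcommand{\SIGMA}{\boldsymbol\sigma}
\newcommand{\agree}{\mathfrak a}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\eul}{\mathrm e}
\newcommand{\edge}{\mathsf e}
\newcommand{\dinf}{d_{\mathrm{inf}}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Min}{m_{\mathrm{in}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
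\newcommand{\vu}{\boldsymbol u}

\begin{document}

\title{Almost all modes are bad near the threshold of the stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We investigate maximum a posteriori (MAP) inference in the sparse disassortative stochastic block model.
For every number $q\geq2$ of communities and every signal strength we prove that, on an interval of average degrees above the information-theoretic threshold, all but an exponentially small fraction of the modes of the posterior are uncorrelated with the ground truth.
Samples from the $b$-th power of the posterior fail in the same way for every $b\neq1$ outside an explicit countable set, which for three communities is empty unless the signal is weak.
This strengthens a conditional result of [Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch (2024)].
The proof rewires a small part of the graph so that the ground truth becomes unrecoverable while the estimator is not harmed.
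\hfill{\em MSC: 05C80, 62B10, 82B44}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In the sparse {\em stochastic block model} (`SBM') the communities can be partly recovered once the average degree passes a threshold, and a sample from the posterior attains that threshold \cite{CEJKK,CKPZ,Decelle}.
One may instead report a mode of the posterior, which is {\em maximum a posteriori} (`MAP') inference.
Does a mode attain the threshold too?

Abbe~\cite{Abbe} noted that with two communities an uninformative mode can sometimes be built by adjusting the small components.
Coja-Oghlan, Krieg, Lawnik and Scheftelowitsch~\cite{CKLS} took up the disassortative model with three communities.
Under a numerically supported assumption on a system of differential equations, they construct one uninformative colouring for average degrees up to $4.03$.
This reaches past the threshold only when edges inside communities are very rare, and it leaves open how a {\em typical} mode behaves.
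Here we show, with no unproved assumption, that typical modes fail above the threshold for every number of communities and every signal strength.

To define the model, fix an integer $q\geq2$ and $d,\beta>0$.
For colours $s,s'\in[q]=\{1,\ldots,q\}$ put
\begin{equation*}
\lambda=\lambda(\beta)=-\frac{1-\eul^{-\beta}}{q-1+\eul^{-\beta}},\qquad
\chi(s,s')=q\one\{s=s'\}-1,\qquad \psi=1+\lambda\chi .
\end{equation*}
The {\em ground truth} $\SIGMA^*$ colours the vertices of an $n$-set $V_n$ independently and uniformly from $[q]$.
Given $\SIGMA^*$, the graph $\G^*$ contains each edge $vw$ independently with probability $d\psi(\SIGMA^*_v,\SIGMA^*_w)/n$.
This equals $\dout/n$ across communities and $\din/n$ inside them, where $\dout=(1-\lambda)d$ and $\din=\eul^{-\beta}\dout$.
For $q=3$ we recover the model of~\cite{CKLS}.
The {\em agreement} of $\sigma\in[q]^{V_n}$ is
\begin{equation*}
\agree(\sigma)=\frac1{q-1}\Big(\frac qn\max_{\pi\in\mathbb S_q}\sum_{v\in V_n}\one\{\SIGMA^*_v=\pi(\sigma_v)\}-1\Big).
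\end{equation*}
Throughout, `w.h.p.' means with probability tending to one as $n\to\infty$.
The next statement is \cite[Theorem~1.3]{CKPZ} together with \cite[Theorem~1.6]{CEJKK} for $q\geq3$, and is due to \cite{Massoulie,MNS1,MNS2} for $q=2$.

\begin{fact}\label{fact_inf}
There is $\dinf=\dinf(q,\beta)\in(0,\infty)$ with the following properties.
For $d>\dinf$ some estimator has expected agreement $\Omega(1)$.
For $d<\dinf$ every estimator has expected agreement $o(1)$, and $\G^*$ is mutually contiguous with the Erd\H os--R\'enyi graph $\G(n,d/n)$.
\end{fact}

Above the {\em Kesten--Stigum threshold} $\dks=\lambda^{-2}$ an efficient algorithm achieves agreement $\Omega(1)$ w.h.p.~\cite{AS}.
The equality $\dinf=\dks$ holds for $q=2$ \cite{MNS1}, and for $q\in\{3,4\}$ when $\beta$ is small \cite[Theorem~1.5]{MSS}.
A recent computer-assisted preprint~\cite{OpenAI} establishes it for $q=3$ and all $\beta$.
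Our proofs do not use this equality.

\subsection{Results}
As in~\cite{CKLS}, define the {\em loss}
\begin{equation}\label{eq_loss}
L_{\G^*}(\sigma)=\frac1n\log\frac{\max_{\sigma'}\pr[\SIGMA^*=\sigma'\mid\G^*]}{\pr[\SIGMA^*=\sigma\mid\G^*]} .
\end{equation}
The {\em modes} are the colourings of loss zero.
For $0<b<\infty$ let $\mu_b$ be the distribution with $\mu_b(\sigma)\propto\exp(-bnL_{\G^*}(\sigma))$, and let $\mu_\infty$ be the uniform distribution on the modes.
Thus $\mu_1$ is the posterior, and $\mu_\infty$ is MAP inference with ties broken at random.
Let
\begin{equation*}
\cE=\{b\in(0,\infty):\lambda(b\beta)^\ell=\lambda(\beta)\text{ for some integer }\ell\geq1\}.
\end{equation*}
The value $\ell=1$ gives $b=1$.
Any other element of $\cE$ exceeds one and comes from an odd $\ell\geq3$ with $|\lambda|<(q-1)^{-\ell}$, and each such $\ell$ gives one element.
So $\cE$ is countable, and finite if $q\geq3$.
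For $q=3$ and $\beta\geq\log(3/2)$ we have $\cE=\{1\}$.

\begin{theorem}\label{thm_main}
Let $q\geq2$, $\beta>0$ and $b\in(0,\infty]\setminus\cE$.
There is $\eps>0$ such that for all $0<d<\dinf+\eps$ and all $a>0$ there is $c>0$ for which w.h.p.
\begin{equation*}
\mu_b\big(\{\sigma:\agree(\sigma)\geq a\}\big)\leq\eul^{-cn}.
\end{equation*}
\end{theorem}

In particular, for $q=3$ and $\beta\geq\log(3/2)$ the posterior is the only member of the family $(\mu_b)_{0<b\leq\infty}$ that attains the threshold.
We do not compute $\eps$, and we do not know whether the elements of $\cE\setminus\{1\}$ are true exceptions.
The case $b=\infty$ is never excluded, and it answers the question above.

\begin{corollary}\label{cor_main}
For all $q\geq2$ and $\beta>0$ there is $\eps>0$ such that for $\dinf<d<\dinf+\eps$ a uniformly random mode $\SIGMA$ w.h.p.\ satisfies
\begin{equation*}
\agree(\SIGMA)=o(1)\quad\text{and}\quad L_{\G^*}(\SIGMA)=0,\qquad\text{while}\qquad L_{\G^*}(\SIGMA^*)=\Omega(1).
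\end{equation*}
\end{corollary}

Whenever $\dinf=\dks$, this whole interval lies in the phase where efficient recovery is possible.
By comparison, the conditional result of~\cite{CKLS} requires $q=3$, passes the threshold only for $\beta$ about $6$ or larger, and asserts the existence of one exact mode of agreement $o(1)$ with probability $\Omega(1)$.

That result also needs a correction.
The colouring built in~\cite{CKLS} has classes of asymptotically equal sizes.
Any such colouring has loss $\Omega(1)$, because the absent edges reward unequal classes (Fact~\ref{fact_post}).
The argument of~\cite{CKLS} should therefore be read as concerning $L^{\mathrm{bal}}_{\G^*}$, defined by restricting the maximum in~\eqref{eq_loss} to {\em balanced} colourings, whose class sizes differ by at most one.
Theorem~\ref{thm_main} treats the unrestricted loss.
Our second theorem gives the balanced statement on the entire colourable phase, without the differential equations.

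\begin{theorem}\label{thm_bal}
Let $q\geq2$ and $\beta>0$, and let $d>0$ be such that $\G(n,d/n)$ is $q$-colourable with probability $\Omega(1)$.
Then w.h.p.\ there is a balanced $\sigma$ with
\begin{equation*}
\agree(\sigma)=o(1)\quad\text{and}\quad L^{\mathrm{bal}}_{\G^*}(\sigma)=o(1),\qquad\text{while}\qquad
L^{\mathrm{bal}}_{\G^*}(\SIGMA^*)=\frac{d\beta+o(1)}{2(q-1)\eul^\beta+2}.
\end{equation*}
\end{theorem}

For $q=3$ the hypothesis holds for $d\leq4.03$ by the theorem of Achlioptas and Moore~\cite{AM}, whose proof involves numerical integration.
Any better lower bound on the colourability threshold extends the range.

\subsection{Further related work}
In physics terms, $b=1$ is the Nishimori temperature, and Theorem~\ref{thm_main} for $b>1$ says that the ordered phase is re-entrant.
Phase diagrams of this kind were studied by the cavity method in \cite{CKR,ZM}.
Recent work on related spin models includes \cite{Pei}, on the shape of the boundary below the Nishimori point, and \cite{SWJY}, on mismatched posteriors.
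That no mismatched posterior has a better threshold than the true one is immediate from Bayes optimality.
The content of Theorem~\ref{thm_main} is the strict inequality.

The closest precursor of our method is due to Moitra, Perry and Wein~\cite{MPW}.
For two communities they show that seemingly helpful changes at vertices of degree two can strictly raise the information-theoretic threshold.
Their argument goes through reconstruction on trees, and ours does not, which allows us to treat $\dinf<\dks$.
We shift the threshold by comparing two derivatives, in the spirit of Aizenman and Grimmett~\cite{AG}.
We also use the interpolation method in the forms developed by Franz and Leone~\cite{FL}, by Bayati, Gamarnik and Tetali~\cite{BGT} and, for prescribed half-edges, by Salez~\cite{Salez}.

\section{Proof strategy}

We view $\G^*$ as a collection of small trees glued onto a large vertex set $S$.
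We then change how strongly certain trees depend on the ground truth.
Some changes destroy more information than a small increase of $d$ creates, so that recovery becomes impossible even slightly above $\dinf$.
For each $b\notin\cE$ we find such a change that does not harm $\mu_b$.

We write PSD for positive semidefinite.
We repeatedly use that $\chi$ is PSD and that entrywise products of PSD matrices are PSD.
Brackets $\langle\,\cdot\,\rangle$ denote the average over a random colouring $\sigma$ whose distribution is specified in context.

\subsection{The posterior}
Let $\Min(\sigma)$ and $\Nin(\sigma)$ count the monochromatic edges and the monochromatic vertex pairs, respectively. Put
\begin{equation*}
g=\dout-\din=q|\lambda|d,\qquad\gamma=\log\frac{1-\din/n}{1-\dout/n}=\frac gn+O(n^{-2}).
\end{equation*}

\begin{fact}\label{fact_post}
The posterior is proportional to $\exp\Phi(\sigma)$, where $\Phi=-(\beta+\gamma)\Min+\gamma\Nin$.
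W.h.p.\ every colouring with class sizes $n/q+o(n)$ has loss $\Omega(1)$.
\end{fact}
\begin{proof}
The first claim is Bayes' formula.
W.h.p.\ $\G^*$ has $(\eul^{-d}+o(1))n$ isolated vertices.
Some colour appears on at most a $1/q$ fraction of them.
Giving that colour to all of them leaves $\Min$ unchanged and increases $\Nin$ by $\Omega(n^2)$.
\end{proof}

\subsection{Cutting the graph into pieces}
Let $\bar d=\dinf+1$, assume $0<d\leq\bar d$, and fix $\eta>0$ with $4\eul q\eta\bar d\exp(4q\bar d)<1$.
Let $S$ be a set of size $q\lfloor(1-\eta)n/q\rfloor$, and let $\ex_{u,v}$ and $\ex_{\vu}$ average over independent uniform elements of $S$.
For $\sigma,\sigma'\in[q]^S$ define
$R(\sigma,\sigma')=\ex_{u,v}[\chi(\sigma_u,\sigma_v)\chi(\sigma'_u,\sigma'_v)]$.
Suppose that $\sigma$ is balanced, and that $(\rho_{ss'})$ is the joint empirical distribution of $\sigma,\sigma'$, with column sums $\rho_{\cdot s'}$. Expanding gives
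\begin{equation}\label{eq_R}
R(\sigma,\sigma')=q^2\sum_{s,s'}\big(\rho_{ss'}-\rho_{\cdot s'}/q\big)^2 .
\end{equation}
For colourings defined on a larger set, $R$ refers to their restrictions to $S$.

A {\em piece} $\tau$ is either the single edge $\edge$, whose two ends are called {\em ports}, or a tree on {\em inner vertices} $1,\ldots,v$ with $k_i\geq0$ further leaves, again called ports, attached to vertex $i$.
The ports are numbered in increasing order of $i$.
We write $v(\tau)$ and $k(\tau)$ for the numbers of inner vertices and ports, and $|\tau|=v(\tau)+k(\tau)$.
The {\em intensities} of the pieces are
\begin{equation*}
\nu_d(\edge)=\frac{(1-\eta)^2d}2,\qquad
\nu_d(\tau)=\frac{\eta^vd^{v-1}\eul^{-dv}}{v!}\prod_{i=1}^v\frac{((1-\eta)d)^{k_i}}{k_i!}\quad(\tau\neq\edge).
\end{equation*}

\begin{fact}\label{fact_nu}
We have $\sum_\tau(4q)^{|\tau|}\sup_{d\leq\bar d}\nu_d(\tau)<\infty$, as well as $\sum_\tau v(\tau)\nu_d(\tau)=\eta$ and $\sum_\tau|E(\tau)|\nu_d(\tau)=d/2$.
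\end{fact}
\begin{proof}
By Cayley's formula, the pieces with $v\geq1$ inner vertices contribute at most $v^{v-2}(4q\eta)^v\bar d^{v-1}\eul^{4q\bar dv}/v!$ to the first sum.
This is summable by the choice of $\eta$.
With $z=\eta d<1$, their total intensity is $v^{v-2}(z\eul^{-z})^v/(d\,v!)$.
The classical identities $\sum_vv^{v-1}(z\eul^{-z})^v/v!=z$ and $\sum_vv^{v-2}(z\eul^{-z})^v/v!=z-z^2/2$ give total intensity $\eta$ for inner vertices and $\eta^2d/2$ for inner edges.
Edges from inner vertices to ports contribute $\eta(1-\eta)d$, and $\edge$ contributes the rest.
\end{proof}

Given colours at the ports of $\tau$, let $\psi_\tau$ be the average of $\prod_{uv\in E(\tau)}\psi(\sigma_u,\sigma_v)$ over all colourings of the inner vertices.
The function $\psi_\tau$ on $[q]^{k(\tau)}$ is positive, has mean one and is invariant under permuting the colours.
In particular $\psi_\tau\leq q^{k(\tau)}$.
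A {\em link} is a piece with two ports.
If they are at distance $j$, then $\psi_\tau=1+\theta_\tau\chi$ with $\theta_\tau=\lambda^j$.

A {\em perturbation} is a finitely supported real vector $x=(x_\tau)$ indexed by links; $\one_\tau$ denotes a unit vector.
Put $\psi^x_\tau=\psi_\tau+x_\tau\chi/\nu_d(\tau)$ for links and $\psi^x_\tau=\psi_\tau$ for other pieces.
Call $x$ {\em admissible} if all these functions are positive.
In that case define a random multigraph $\HH(d,x)$ as follows.
Choose a uniformly random balanced $\SIGMA^*\in[q]^S$.
Independently for each $\tau$ and each $\vu\in S^{k(\tau)}$, take a Poisson number of copies of $\tau$ with mean
\begin{equation}\label{eq_H}
n\,\nu_d(\tau)\,\psi^x_\tau(\SIGMA^*_{\vu})\,|S|^{-k(\tau)}
\end{equation}
and glue their ports to $\vu$.
The copies and their types are regarded as part of $\HH(d,x)$.
The {\em null model} $\HH_0(d)$ is obtained by replacing every $\psi^x_\tau$ by $1$.

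Now realise $S$ inside $V_n$: given $\SIGMA^*$, and independently of $\G^*$, choose $|S|/q$ vertices uniformly from each colour class, which is possible w.h.p.
A {\em copy} of $\tau\neq\edge$ in $\G^*$ is a component of $\G^*-S$ that, together with all its edges to $S$, forms $\tau$.
The copies of $\edge$ are the edges inside $S$.
We ignore the labels of vertices outside $S$.
An {\em edit} inserts or deletes an edge, or an isolated vertex outside $S$.

\begin{proposition}\label{prop_couple}
The graphs $\G^*$ and $\HH(d,0)$ can be coupled so that w.h.p.\ they have the same ground truth on $S$, and all but $O(n/\log^2n)$ of their edges and of their vertices outside $S$ lie in copies of pieces that they have in common.
\end{proposition}

In particular, the two graphs differ by $O(n/\log^2n)$ edits.
The proof is in Section~\ref{sec_couple}.

\subsection{Concealing the ground truth}
Call a perturbation $x$ {\em concealing} if
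\begin{equation}\label{eq_conceal}
\sum_\tau x_\tau\frac{\log(1+\theta_\tau y)}y<0\qquad\text{for all }y\in[-1,q-1],
\end{equation}
where the fraction is $\theta_\tau$ at $y=0$.
For example, $\one_\edge$ is concealing because $\lambda<0$.

\begin{proposition}\label{prop_conceal}
Let $0<d_0\leq\dinf$ and let $x$ be concealing.
For every sufficiently small $\delta>0$ there is $\eps>0$ such that for $|d-d_0|<\eps$ the perturbation $\delta x$ is admissible and the following hold.
\begin{itemize}
\item[(i)] Events of probability $\eul^{-\Omega(n)}$ under $\HH_0(d)$ have probability $o(1)$ under $\HH(d,\delta x)$.
\item[(ii)] For every $r>0$ there is $c>0$ such that, for any list of at most $\eul^{cn}$ colourings of $S$ computed from $\HH(d,\delta x)$ and independent randomness, w.h.p.\ all members $\sigma$ satisfy $R(\SIGMA^*,\sigma)<r$.
\end{itemize}
\end{proposition}

The point is that $d$ may exceed $\dinf$.
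Section~\ref{sec_conceal} contains the proof.

\subsection{A link that the modes ignore}
Let $\tau_\Delta$ be the link whose ports are joined by a path with inner vertices $w,z,w'$, in this order, and in which each of $w,w'$ carries $\Delta$ inner leaves.
Since $\theta_{\tau_\Delta}=\lambda^4>0$, the perturbation $-\one_{\tau_\Delta}$ is concealing.
The following is proved in Section~\ref{sec_switch}.

\begin{proposition}\label{prop_switch}
Suppose that $\Delta\min\{\beta,g\eul^{-d}/2\}>2\beta+g$ and that $n$ is large.
Let $G$ be a graph on $V_n$ with at least $\eul^{-d}n/2$ isolated vertices.
Obtain $G'$ from $G$ by taking some copies of $\tau_\Delta$ and permuting the vertices to which their second ports are glued.
Then the restriction to $S$ of a uniformly random maximiser of $\Phi$ has the same distribution for $G$ and for $G'$.
\end{proposition}

\subsection{Helpful perturbations}
For finite $b$ we replace exact invariance by monotonicity.
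Put $\kappa=1-\eul^{-b\beta}$ and $A(s,s')=1-\kappa\one\{s=s'\}$.
For a field $h\in\mathbb R^q$, a number $r\in[0,q-1]$ and a multigraph $H$ containing $S$, let
\begin{equation*}
Z_{h,r}(H)=\sum_{\sigma\in[q]^{V(H)}}\one\{R(\SIGMA^*,\sigma)\geq r\}\prod_{v\in V(H)}\eul^{h(\sigma_v)}\prod_{uv\in E(H)}A(\sigma_u,\sigma_v),
\qquad F_{h,r}(x)=\ex\log Z_{h,r}(\HH(d,x)).
\end{equation*}
The constraint is void for $r=0$, and it is always met by colourings that extend $\SIGMA^*$.

\begin{fact}\label{fact_conc}
For every $\xi>0$, the variable $\log Z_{h,r}(\HH(d,x))$ is within $\xi n$ of its mean with probability $1-\eul^{-\Omega(n)}$.
The same holds for $\log Z_{h,0}(\HH_0(d))$.
\end{fact}
\begin{proof}
By symmetry we may fix $\SIGMA^*$.
Split the Poisson process~\eqref{eq_H} into $n$ independent, identically distributed parts.
Resampling one part changes the logarithm by at most a constant times the total size of the pieces in its old and new versions.
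This size has a bounded exponential moment by Fact~\ref{fact_nu}.
Bernstein's inequality for martingales applies.
\end{proof}

For a link $\tau$, let $A_\tau(s,s')$ be the total weight of its edges and inner vertices, summed over the inner colourings, when its ports have colours $s,s'$.
Call $x$ {\em helpful at $h$} if there is $\varphi\in(0,\infty)^q$ with the following property.
Writing $M_\tau(s,s')=A_\tau(s,s')/(\varphi(s)\varphi(s'))$, for every finite set $P$ and every distribution on $[q]^P$ we have
\begin{equation}\label{eq_help}
\sum_{u,v\in P}f_uf_v\sum_\tau x_\tau\log\langle M_\tau(\sigma_u,\sigma_v)\rangle\geq0\qquad\text{whenever }\sum_{u\in P}f_u=0 .
\end{equation}

\begin{proposition}\label{prop_mono}
The following hold whenever the arguments of $F_{h,r}$ are admissible.
\begin{itemize}
\item[(i)] If $x$ is helpful at $h$, then $F_{h,r}(y+x)\geq F_{h,r}(y)-o(n)$.
\item[(ii)] If $\delta>0$, then $F_{h,r}(y-\delta\one_\edge)\geq F_{h,r}(y)+\kappa\delta rn/q$.
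\end{itemize}
\end{proposition}

It remains to find a perturbation that helps the estimator and conceals the ground truth at once.
This is the only step that uses $b\notin\cE$.

\begin{proposition}\label{prop_both}
Let $b\in(0,\infty)\setminus\cE$.
For every $h_0\in\mathbb R^q$ there is a concealing perturbation that is helpful at all $h$ in a neighbourhood of $h_0$.
\end{proposition}

These two propositions are proved in Sections~\ref{sec_mono} and~\ref{sec_both}, and the theorems in Section~\ref{sec_main}.

\section{Proof of Proposition~\ref{prop_couple}}\label{sec_couple}

Condition on $S$ and on a ground truth with class sizes $n/q+O(n^{0.6})$.
Note that $\SIGMA^*|_S$ is uniform among balanced colourings, by exchangeability.
Write $p_{vw}=d\psi(\SIGMA^*_v,\SIGMA^*_w)/n$.
Let $\hat\G$ have independent Poisson numbers of edges, with mean $-\log(1-p_{vw})$ between distinct vertices $v,w$, and mean $-\frac12\log(1-p_{vv})$ for loops at $v$.
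Deleting loops and merging parallel edges yields $\G^*$, and removes $O(1)$ edges in expectation.
So it suffices to work with $\hat\G$.

Orient the edges inside $S$ at random, and give all vertices and edges independent uniform marks.
Use the marks to number the vertices of each tree component of $\hat\G-S$ and the edges from each of its vertices to $S$.
Each such component and each edge inside $S$ then becomes a copy of a definite piece $\tau$, with a vector $\boldsymbol s$ of port colours.
Call $(\tau,\boldsymbol s)$ its {\em coloured type}.
In both $\hat\G$ and $\HH(d,0)$, given the coloured types, the ports are glued to independent uniform vertices of $S$ of the prescribed colours.
We may therefore pair off as many copies of each coloured type as possible, and glue paired copies identically.

Let $K=\sqrt{\log n}$.
There are $n^{o(1)}$ coloured types with $|\tau|\leq K$.
In $\HH(d,0)$ the number of copies of $(\tau,\boldsymbol s)$ is Poisson with mean $n\nu_d(\tau)q^{-k(\tau)}\psi_\tau(\boldsymbol s)$.
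In $\hat\G$, for $\tau\neq\edge$, the expected number is
\begin{equation*}
\big(1+O(K^2n^{-0.4})\big)\frac{\eul^{-dv}}{v!\prod_ik_i!}\Big(\frac{\eta n}q\Big)^v\Big(\frac dn\Big)^{v-1}\Big(\frac{(1-\eta)d}q\Big)^{k(\tau)}q^v\psi_\tau(\boldsymbol s).
\end{equation*}
Here $\eul^{-dv}$ accounts for the absence of further edges, and $q^v\psi_\tau(\boldsymbol s)$ for the sum over inner colourings.
This differs from the mean in $\HH(d,0)$ by at most $n^{0.6+o(1)}$, and the same is clear for $\edge$.

Resampling one vertex mark changes the count by $O(1)$.
So does resampling the edges between one pair of vertices, which has an effect only with probability $O(1/n)$.
By the Efron--Stein inequality the variance is $O(n)$.
Chebyshev's inequality and a union bound show that w.h.p.\ all these counts, in both graphs, are within $n^{2/3}$ of $n\nu_d(\tau)q^{-k(\tau)}\psi_\tau(\boldsymbol s)$.

By Fact~\ref{fact_nu}, the paired copies therefore contain at least $\eta n-O(2^{-K}n)$ inner vertices and $dn/2-O(2^{-K}n)$ edges.
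W.h.p.\ each graph has $\eta n+O(n^{2/3})$ vertices outside $S$ and $dn/2+O(n^{2/3})$ edges.
Since $2^{-K}=o(\log^{-2}n)$, the assertion follows.
\qed

\section{Proof of Proposition~\ref{prop_conceal}}\label{sec_conceal}

We bound a relative entropy.
A {\em scheme} $\cS$ is a countable family of triples $(k_i,\nu_i,\psi_i)$, where $\psi_i$ is a positive function of mean one on $[q]^{k_i}$ and the intensities satisfy $\sum_i\nu_i(4q)^{k_i}<\infty$.
As in~\eqref{eq_H}, a scheme defines a planted and a null Poisson process of pairs $(i,\vu)$ with $\vu\in S^{k_i}$.
For balanced $\sigma$ we have $\ex_{\vu}\psi_i(\sigma_{\vu})=1$.
Hence the likelihood ratio of the two processes is
\begin{equation*}
\cZ=\ex_\sigma\prod_{(i,\vu)}\psi_i(\sigma_{\vu}),
\end{equation*}
with $\sigma$ uniform among balanced colourings and the product taken over the observed points.
Their relative entropy is $D(\cS)=\ex_0[\cZ\log\cZ]$, where $\ex_0$ refers to the null process.

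Let $\Lambda(y)=y\log y-y+1$. For a distribution $\mu$ on balanced colourings of $S$ put
\begin{equation*}
J_\mu(\psi_i)=\ex_{\vu}\Lambda\big(\langle\psi_i(\sigma_{\vu})\rangle\big),\qquad
J_\mu(\cS)=\sum_i\nu_iJ_\mu(\psi_i),\qquad
Q_\mu=\ex_{u,v}\langle\chi(\sigma_u,\sigma_v)\rangle^2 .
\end{equation*}

\begin{lemma}\label{lem_compare}
If $J_\mu(\cS')\leq J_\mu(\cS)$ for every $\mu$, then $D(\cS')\leq D(\cS)$.
\end{lemma}
\begin{proof}
Let $\cS_t$ be the disjoint union of $\cS$ and $\cS'$, with intensities multiplied by $1-t$ and $t$, respectively.
Adding a point $(i,\vu)$ multiplies $\cZ$ by $\langle\psi_i(\sigma_{\vu})\rangle$, where the brackets refer to the current posterior $\mu$.
This factor has mean one over $\vu$.
So, on average over $\vu$, the quantity $\cZ\log\cZ$ increases by $\cZ J_\mu(\psi_i)$.
Differentiating with respect to the Poisson intensities gives
\begin{equation*}
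\frac{\mathrm d}{\mathrm dt}D(\cS_t)=n\,\ex_0\big[\cZ\,(J_\mu(\cS')-J_\mu(\cS))\big]\leq0 .
\end{equation*}
The differentiation is justified by the moment condition on the intensities, since $|\cZ\log\cZ|=O((2q)^T)$ when the observed points have $T$ ports in total.
\end{proof}

\begin{lemma}\label{lem_J}
Every piece $\tau$ satisfies $0\leq J_\mu(\psi_\tau)\leq q^{k(\tau)}Q_\mu$.
\end{lemma}
\begin{proof}
Write $k=k(\tau)$ and $f=\psi_\tau-1$, and let $\sigma,\sigma'$ be independent samples from $\mu$.
As $0\leq\Lambda(y)\leq(y-1)^2$, we have $0\leq J_\mu(\psi_\tau)\leq\langle\ex_{\vu}f(\sigma_{\vu})f(\sigma'_{\vu})\rangle$.
Let $\rho$ be the joint empirical distribution of $\sigma,\sigma'$. The matrix $q\rho$ is doubly stochastic, and
\begin{equation*}
\ex_{\vu}f(\sigma_{\vu})f(\sigma'_{\vu})=\big(f,(q\rho)^{\otimes k}f\big),
\end{equation*}
with the inner product taken under the uniform measure on $[q]^k$.
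The matrix $q\rho$ fixes the constants and preserves their orthogonal complement.
By~\eqref{eq_R}, its norm on that complement is at most $\min\{1,R(\sigma,\sigma')^{1/2}\}$.
By colour symmetry, $f$ is orthogonal to all functions of a single coordinate.
Thus each component of $f$ in the tensor decomposition is non-constant in at least two coordinates.
The inner product is therefore at most $R(\sigma,\sigma')\|f\|^2\leq q^kR(\sigma,\sigma')$.
Finally, $\langle R(\sigma,\sigma')\rangle=Q_\mu$.
\end{proof}

Let $\cS(d,x)$ be the scheme of $\HH(d,x)$.

\begin{lemma}\label{lem_base}
If $0<d<\dinf$, then $D(\cS(d,0))=o(n)$.
\end{lemma}
\begin{proof}
For a multigraph $H$ let $\bar Z(H)$ be the average of $\prod_{uv\in E(H)}\psi(\sigma_u,\sigma_v)$ over all colourings of $H$.
Since $\chi$ is PSD and $\lambda<0$,
\begin{equation*}
\ex\bar Z(\G(n,d/n))\leq\max_\sigma\exp\Big(\frac{d\lambda}{2n}\sum_{v\neq w}\chi(\sigma_v,\sigma_w)\Big)\leq\exp\big(d|\lambda|(q-1)/2\big).
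\end{equation*}
So $\bar Z(\G(n,d/n))\leq n$ w.h.p., and by the contiguity in Fact~\ref{fact_inf} also $\bar Z(\G^*)\leq n$ w.h.p.
An edit changes $\log\bar Z$ by $O(1)$, so Proposition~\ref{prop_couple} gives $\log\bar Z(\HH(d,0))\leq o(n)$ w.h.p.
At least an $(n+1)^{-q}$ fraction of the colourings of $S$ are balanced, whence $\cZ\leq(n+1)^q\bar Z$.
Moreover, $\log\cZ$ is at most $\log q$ times the number of ports, which has second moment $O(n^2)$.
As $D(\cS(d,0))$ is the planted expectation of $\log\cZ$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_conceal}]
The first two derivatives of $\theta\mapsto\Lambda(1+\theta y)$ are $y\log(1+\theta y)$ and $y^2/(1+\theta y)$.
By~\eqref{eq_conceal}, compactness and Taylor's formula, there is $c_0>0$ such that for all small $\delta$, all $d$ near $d_0$ and all $y\in[-1,q-1]$,
\begin{equation*}
\sum_{\tau\text{ link}}\nu_d(\tau)\Big[\Lambda\Big(1+\Big(\theta_\tau+\frac{\delta x_\tau}{\nu_d(\tau)}\Big)y\Big)-\Lambda(1+\theta_\tau y)\Big]\leq-c_0\delta y^2 .
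\end{equation*}
Also $\delta x$ is admissible for such $\delta,d$.
Substituting $y=\langle\chi(\sigma_u,\sigma_v)\rangle$ and averaging yields
\begin{equation}\label{eq_gain}
J_\mu(\cS(d,\delta x))\leq J_\mu(\cS(d,0))-c_0\delta Q_\mu .
\end{equation}
By Fact~\ref{fact_nu} and dominated convergence, we can choose $\eps>0$ so small that $d'=d_0-\eps$ is positive and
\begin{equation*}
\sum_\tau q^{k(\tau)}|\nu_d(\tau)-\nu_{d'}(\tau)|\leq c_0\delta/2\qquad\text{for }|d-d_0|<\eps .
\end{equation*}
Obtain $\cS^+$ from $\cS(d,\delta x)$ by adding one more type, the {\em test edges}, with function $\psi$ and intensity $\alpha=c_0\delta/(2q^2)$.
Lemma~\ref{lem_J} and~\eqref{eq_gain} show that $J_\mu(\cS^+)\leq J_\mu(\cS(d',0))$ for every $\mu$.
Lemmas~\ref{lem_compare} and~\ref{lem_base} now give $D(\cS^+)=o(n)$.

If an event has null probability $p_0$, its planted probability is at most $(D(\cS^+)+\log2)/\log(1/p_0)$.
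This remains true when independent randomness is adjoined.
In particular, (i) holds.

For (ii), let
\begin{equation*}
X(\sigma)=\sum_{(u,v)\text{ test edge}}\chi(\sigma_u,\sigma_v)-\alpha n\,\ex_{u,v}\chi(\sigma_u,\sigma_v),
\end{equation*}
and consider the event that some member of the list has $X(\sigma)\leq-\alpha|\lambda|rn/2$.
In the null model the test edges are independent of the list, and $X(\sigma)$ is a centred Poisson sum with bounded terms.
By the Chernoff bound there is $c>0$ such that each member qualifies with probability at most $\eul^{-2cn}$.
So the event has null probability at most $\eul^{-cn}$, and planted probability $o(1)$.

In the planted model, given $\SIGMA^*$ and the list, $X(\sigma)$ has mean $-\alpha|\lambda|nR(\SIGMA^*,\sigma)$ and variance $O(n)$.
Thus, if the list has a member with $R(\SIGMA^*,\sigma)\geq r$, the event occurs with conditional probability $1-o(1)$.
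Hence such a member exists only with probability $o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop_switch}}\label{sec_switch}

The isolated vertices force every mode to have a dominant colour, and this determines whether $z$ and $w'$ may share a colour.

\begin{lemma}\label{lem_mode}
Under the assumptions of Proposition~\ref{prop_switch}, every maximiser $\sigma$ of $\Phi$ on $G$ has a unique largest colour class.
In every copy of $\tau_\Delta$, the vertex $z$ belongs to this class and $w,w'$ do not.
\end{lemma}
\begin{proof}
Let $n_1\geq\cdots\geq n_q$ be the class sizes, and let $I$ be the number of isolated vertices.
Moving a vertex from class $s\neq1$ to class $1$ increases $\Nin$ by $n_1-n_s+1>0$.
So all isolated vertices have colour $1$.
Moving all of them to class $s$ changes $\Nin$ by $I(n_s-n_1+I)$, which cannot be positive.
Hence $n_1-n_s\geq I$ for all $s\neq1$.

Suppose that $\sigma_w=1$.
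Recolour $w$ with $2$, and then give colour $1$ to all its leaves.
The first step lowers $\gamma\Nin$ by at most $\gamma n$.
The two other edges at $w$ cost at most $2(\beta+\gamma)$.
At the end no leaf edge is monochromatic.
Each leaf that had colour $1$ thus gains $\beta+\gamma$, and each other leaf gains at least $\gamma(I-2)$ through $\Nin$.
Altogether $\Phi$ increases by at least
\begin{equation*}
\Delta\min\{\beta,\gamma(I-2)\}-2(\beta+\gamma)-\gamma n,
\end{equation*}
which is positive for large $n$. This is a contradiction.
So $\sigma_w\neq1$, and likewise $\sigma_{w'}\neq1$.
If $\sigma_z\neq1$, moving $z$ to class $1$ would increase $\Nin$ without creating a monochromatic edge.
Therefore $\sigma_z=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_switch}]
Index the chosen copies by $j$.
Up to relabelling vertices outside $S$, the graph $G'$ arises by replacing the edges $z_jw'_j$ by $z_jw'_{\pi(j)}$ for a permutation $\pi$.
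Lemma~\ref{lem_mode} applies to both graphs.
Under a maximiser for either graph, all $z_j$ lie in the largest class and no $w'_j$ does.
So none of the old or new edges is monochromatic, and this colouring has the same value of $\Phi$ in both graphs.
It follows that the two maxima are equal and that the two sets of maximisers coincide.
\end{proof}

\section{Proof of Proposition~\ref{prop_mono}}\label{sec_mono}

Fix $\SIGMA^*$ and write $\chi^*_{uv}=\chi(\SIGMA^*_u,\SIGMA^*_v)$.
In this section, brackets refer to the distribution on colourings defined by the terms of the current partition function, including the constraint on $R$.

\begin{proof}[Proof of Proposition~\ref{prop_mono}(ii)]
Adding the edge $uv$ multiplies $Z_{h,r}$ by $1-\kappa\langle\one\{\sigma_u=\sigma_v\}\rangle$.
Differentiating with respect to the intensities~\eqref{eq_H} and expanding the logarithm gives
\begin{equation*}
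\frac{\mathrm d}{\mathrm dt}F_{h,r}(y-t\one_\edge)
=n\sum_{\ell\geq1}\frac{\kappa^\ell}\ell\,\ex\,\ex_{u,v}\big[\chi^*_{uv}\langle\one\{\sigma_u=\sigma_v\}\rangle^\ell\big].
\end{equation*}
Every term is non-negative, since both kernels are PSD.
As $\ex_{u,v}\chi^*_{uv}=0$, the term $\ell=1$ equals $(\kappa n/q)\,\ex\langle R(\SIGMA^*,\sigma)\rangle\geq\kappa nr/q$.
\end{proof}

For part (i) we keep the factors $\varphi$ in place and interpolate only the way in which they are joined, as in~\cite{Salez}.

\begin{proof}[Proof of Proposition~\ref{prop_mono}(i)]
Let $\mathcal T\neq\emptyset$ be the support of $x$, and put $\bar\nu=\sum_{\tau\in\mathcal T}\nu_d(\tau)$.
Pieces outside $\mathcal T$ have the same distribution in the two models.
At a cost of $O(\sqrt n)$ we may assume that there are exactly $m=\lfloor\bar\nu n\rfloor$ links with types in $\mathcal T$.
Each has an independent {\em label} $(\tau,s,s')$, consisting of its type and its port colours.
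In $\HH(d,y)$ the labels have distribution
\begin{equation*}
p_y(\tau,s,s')=\frac{\nu_d(\tau)\psi_\tau^y(s,s')}{\bar\nu q^2},\qquad\text{so that}\qquad
p_{y+x}(\tau,s,s')-p_y(\tau,s,s')=\frac{x_\tau\chi(s,s')}{\bar\nu q^2}.
\end{equation*}
Under both distributions each port colour is uniform.

For every colour create $\lceil2m/q+n^{2/3}\rceil$ {\em sockets}, located at independent uniform vertices of $S$ with that planted colour.
For a socket $u$, write $\sigma_u$ for the colour that $\sigma$ gives to its location, and multiply the weight of $\sigma$ by $\varphi(\sigma_u)$.
Assign the ports of the $m$ links to sockets of the right colours by a uniformly random injection.
A link of type $\tau$ assigned to $u,v$ contributes the factor $M_\tau(\sigma_u,\sigma_v)$.

For $0\leq i\leq m$ let $F^{(i)}$ be the expected logarithm of the resulting partition function, when the first $i$ labels are drawn from $p_{y+x}$ and the others from $p_y$.
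With probability $1-\exp(-\Omega(n^{1/3}))$ at least $n^{2/3}/2$ sockets of every colour stay free.
If the sockets run out we set the logarithm to zero; this event contributes negligibly to all expectations below.
A link together with its two sockets contributes exactly $A_\tau$, and there are $O(n^{2/3})$ free sockets. Hence
\begin{equation}\label{eq_ends}
F^{(0)}=F_{h,r}(y)+O(n^{2/3}),\qquad F^{(m)}=F_{h,r}(y+x)+O(n^{2/3}).
\end{equation}

To compare $F^{(i)}$ with $F^{(i-1)}$, reveal everything except the $i$-th link.
Let $P_s$ be the set of free sockets of colour $s$.
Given its label $(\tau,s,s')$, the link joins uniformly random distinct sockets $u\in P_s$ and $v\in P_{s'}$.
It changes the logarithm by the bounded amount $\log\langle M_\tau(\sigma_u,\sigma_v)\rangle$.
Allowing $u=v$ causes an error of $O(n^{-2/3})$.
Up to that error, $F^{(i)}-F^{(i-1)}$ is the expectation of
\begin{equation}\label{eq_step}
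\frac1{\bar\nu q^2}\sum_{s,s'}\frac{\chi(s,s')}{|P_s||P_{s'}|}\sum_{u\in P_s,\,v\in P_{s'}}\ \sum_\tau x_\tau\log\langle M_\tau(\sigma_u,\sigma_v)\rangle .
\end{equation}
Now $\chi(s,s')=q^{-1}\sum_j\chi(s,j)\chi(s',j)$.
So \eqref{eq_step} is a positive combination of the quadratic forms~\eqref{eq_help}, with $f_u=\chi(s,j)/|P_s|$ for $u\in P_s$.
These vectors sum to zero, and therefore \eqref{eq_step} is non-negative.
Summing over $i$ gives $F^{(m)}\geq F^{(0)}-O(n^{1/3})$, and~\eqref{eq_ends} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop_both}}\label{sec_both}

The matrix $A$ has the simple eigenvalue $q-\kappa>0$, and its other $q-1$ eigenvalues equal $-\kappa<0$.
Their ratio is $-\kappa/(q-\kappa)=\lambda(b\beta)$.
We treat constant and non-constant fields separately.

\begin{lemma}\label{lem_const}
Proposition~\ref{prop_both} holds if $h_0$ is constant.
\end{lemma}
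\begin{proof}
Let $B(s,s')=\eul^{h(s)/2}A(s,s')\eul^{h(s')/2}$.
By Sylvester's law of inertia, $B$ has eigenvalues $\omega_0>0>\omega_1,\ldots,\omega_{q-1}$.
Let $e_0,\ldots,e_{q-1}$ be orthonormal eigenvectors, with $e_0$ the positive Perron vector. Put
\begin{equation*}
\varphi=\eul^{-h/2}e_0,\qquad f_i=e_i/e_0,\qquad\zeta_i=\omega_i/\omega_0<0\qquad(1\leq i<q).
\end{equation*}
Let $\mathsf p_j$ be a link that is a path with $j$ edges.
Then $A_{\mathsf p_j}(s,s')=\eul^{-h(s)/2}B^j(s,s')\eul^{-h(s')/2}$, and so
\begin{equation}\label{eq_path}
\langle M_{\mathsf p_j}(\sigma_u,\sigma_v)\rangle=\omega_0^j\Big(1+\sum_{i=1}^{q-1}\zeta_i^jK_i(u,v)\Big),\qquad K_i(u,v)=\langle f_i(\sigma_u)f_i(\sigma_v)\rangle .
\end{equation}
Each $K_i$ is PSD.
At $h=h_0$ we have $\zeta_i=\lambda(b\beta)$ and $\sum_{i\geq1}f_i(s)^2=e_0(s)^{-2}-1=q-1$.
Since $(q-1)|\lambda(b\beta)|<1$, continuity and Cauchy--Schwarz give $\sum_i|\zeta_iK_i(u,v)|<1$ for all $h$ near $h_0$.

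Next, there is $\xi>0$ such that, for all $h$ near $h_0$,
\begin{equation}\label{eq_gap}
|\zeta_{i_1}\cdots\zeta_{i_\ell}-\lambda|\geq\xi\qquad\text{for all $\ell\geq1$ and all }i_1,\ldots,i_\ell .
\end{equation}
Indeed, long products have modulus below $|\lambda|/2$.
The finitely many shorter ones are close to powers of $\lambda(b\beta)$, and these differ from $\lambda$ because $b\notin\cE$.

For a large integer $m$, define $x$, supported on three paths, by
\begin{equation*}
\sum_jx_{\mathsf p_j}t^j=p(t)=t^{2m+1}\big(\xi^2-(t-\lambda)^2\big).
\end{equation*}
The three coefficients do not depend on $m$.
Hence the left side of~\eqref{eq_conceal} equals $p(\lambda)+O(\lambda^{4m})=\xi^2\lambda^{2m+1}+O(\lambda^{4m})$, uniformly in $y$.
This is negative for large $m$, so $x$ is concealing.

Expanding the logarithm of~\eqref{eq_path} in an absolutely convergent series gives
\begin{equation*}
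\sum_jx_{\mathsf p_j}\log\langle M_{\mathsf p_j}(\sigma_u,\sigma_v)\rangle
=\mathrm{const}+\sum_{\ell\geq1}\frac{(-1)^{\ell+1}}\ell\sum_{i_1,\ldots,i_\ell}p(\zeta_{i_1}\cdots\zeta_{i_\ell})\prod_{j=1}^\ell K_{i_j}(u,v).
\end{equation*}
The argument of $p$ has sign $(-1)^\ell$.
By~\eqref{eq_gap}, $(-1)^{\ell+1}p(\zeta_{i_1}\cdots\zeta_{i_\ell})\geq0$.
So the series is PSD.
The constant does not contribute to~\eqref{eq_help}, and $x$ is helpful at $h$.
\end{proof}

\begin{lemma}\label{lem_nonconst}
Proposition~\ref{prop_both} holds if $h_0$ is not constant.
\end{lemma}
\begin{proof}
We first build a link for which $A_\tau$ is nearly of rank one.
For a rooted tree $T$, let $w_T(s)$ be the total weight in the field $h_0$ of its colourings with root colour $s$.
If $T$ consists of a root with $\Delta$ subtrees equal to $T'$, then
\begin{equation*}
w_T(s)=\eul^{h_0(s)}\big(\|w_{T'}\|_1-\kappa w_{T'}(s)\big)^\Delta .
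\end{equation*}
So, as $\Delta\to\infty$, the vector $w_T/\|w_T\|_1$ converges to a probability vector supported on the minimisers of $w_{T'}$.

Let $I\subsetneq[q]$ be the set of minimisers of $h_0$.
For the star $T_1(\Delta)$ with $\Delta$ leaves, the limit $\pi$ is uniform on $I$.
Fix $\Delta_0$ such that $w_{T_1(\Delta_0)}$ is larger at every colour in $I$ than at every colour outside $I$.
Let $T_2(\Delta)$ be a root with $\Delta$ subtrees $T_1(\Delta_0)$.
Its limit $\pi'$ is supported outside $I$.

Let $\tau$ be the link whose ports are joined by a path through the roots of $T_1(\Delta)$, $T_2(\Delta)$, $T_1(\Delta)$.
Then $A_\tau$ is symmetric for every $h$, and $\theta_\tau=\lambda^4$.
Because $A$ equals one between the supports of $\pi$ and $\pi'$, at $h=h_0$ a suitable multiple of $A_\tau$ converges to
\begin{equation*}
A\operatorname{diag}(\pi)A\operatorname{diag}(\pi')A\operatorname{diag}(\pi)A=\varphi\varphi^{\mathsf T},\qquad\text{where }\varphi=A\pi .
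\end{equation*}
We use this $\varphi$ in the definition of $M_\tau$ and $M_\edge$.
Thus $M_\tau$ is a positive multiple of $1+Y$ for a symmetric matrix $Y$.
We can make $Y$ arbitrarily small by taking $\Delta$ large and then $h$ close to $h_0$.

Next write $M_\edge=C(1-W)$ entrywise, with $C$ so large that all entries of $W$ lie in $(0,1)$ and $C\pi^{\mathsf T}A\pi>1$.
We claim that $W$ is positive definite, or equivalently that $C\varphi\varphi^{\mathsf T}-A$ is.
Decompose any vector as $t\pi+f$ with $\varphi^{\mathsf T}f=\pi^{\mathsf T}Af=0$.
The quadratic form then equals
\begin{equation*}
t^2\,\pi^{\mathsf T}A\pi\,\big(C\pi^{\mathsf T}A\pi-1\big)-f^{\mathsf T}Af .
\end{equation*}
As $\pi^{\mathsf T}A\pi>0$ and $A$ has signature $(1,q-1)$, we have $f^{\mathsf T}Af<0$ unless $f=0$. This proves the claim.

Choose $\xi\in(0,1)$ so small that $x=-\one_\tau-\xi\one_\edge$ is concealing.
This choice does not depend on $\Delta$.
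Then choose $\Delta$ and a neighbourhood of $h_0$ on which the entries of $Y$ have modulus below one and $\|W^{-1/2}YW^{-1/2}\|\leq\xi$.
It follows that $\xi W^{\otimes\ell}\pm Y^{\otimes\ell}$ is PSD for all $\ell\geq1$. Finally,
\begin{equation*}
-\log\langle M_\tau(\sigma_u,\sigma_v)\rangle-\xi\log\langle M_\edge(\sigma_u,\sigma_v)\rangle
=\mathrm{const}+\sum_{\ell\geq1}\frac1\ell\Big(\xi\langle W(\sigma_u,\sigma_v)\rangle^\ell+(-1)^\ell\langle Y(\sigma_u,\sigma_v)\rangle^\ell\Big).
\end{equation*}
The $\ell$-th bracket is the average of $\xi W^{\otimes\ell}+(-1)^\ell Y^{\otimes\ell}$, evaluated at the colours of $u$ and $v$ in $\ell$ independent samples.
It is therefore PSD, and $x$ is helpful at $h$.
\end{proof}

\section{Proofs of the main results}\label{sec_main}

We first control the correlation on $S$.

\begin{lemma}\label{lem_S}
Let $b\in(0,\infty]\setminus\cE$ and $0<d_0\leq\dinf$.
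There is $\eps>0$ such that for $|d-d_0|<\eps$ and $0<r\leq q-1$ there is $c>0$ for which
$\mu_b(\{\sigma:R(\SIGMA^*,\sigma)\geq r\})\leq\eul^{-cn}$ w.h.p.
\end{lemma}

\begin{proof}[Proof for $b=\infty$]
Choose $\Delta$ that satisfies the hypothesis of Proposition~\ref{prop_switch} for all $d$ near $d_0$.
Apply Proposition~\ref{prop_conceal} to $x=-\one_{\tau_\Delta}$, and let $c$ be as in its part (ii).

Couple $\HH=\HH(d,0)$ and $\HH'=\HH(d,\delta x)$ as follows.
They share the ground truth, all pieces other than $\tau_\Delta$, the number of copies of $\tau_\Delta$, and the positions of the first ports of these copies.
Draw the colours of the second ports from their respective conditional distributions.
Then read the positions of the second ports, in both graphs, from common sequences of independent uniform vertices of each colour.
In each graph the colours of the second ports are independent and uniform.
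So w.h.p.\ the two multisets of positions differ in $O(n^{2/3})$ elements.

Couple $\G^*$ with $\HH$ by Proposition~\ref{prop_couple}.
W.h.p.\ we can then permute the second ports of the copies of $\tau_\Delta$ common to $\G^*$ and $\HH$, so as to obtain a graph $G'$ within $O(n/\log^2n)$ edits of $\HH'$.

Form a list from $\HH'$ alone.
For every simple graph on $n$ vertices within $n/\log^{3/2}n$ edits of $\HH'$, draw $\lceil\eul^{cn/2}\rceil$ independent uniform maximisers of $\Phi$ and restrict them to $S$.
There are $\eul^{o(n)}$ such graphs, so the list has at most $\eul^{cn}$ members.
W.h.p.\ $G'$ is among these graphs.
By Proposition~\ref{prop_switch}, its samples are distributed as restrictions of samples from $\mu_\infty$.
If $\mu_\infty(\{\sigma:R(\SIGMA^*,\sigma)\geq r\})>\eul^{-cn/4}$, one of them has $R(\SIGMA^*,\sigma)\geq r$ with conditional probability $1-o(1)$.
By Proposition~\ref{prop_conceal}(ii), this inequality can therefore hold only with probability $o(1)$.
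\end{proof}

\begin{proof}[Proof for $b<\infty$]
Fix a field $h_0$, and let $x$ be as in Proposition~\ref{prop_both}.
For small $\xi>0$, the perturbation $x'=x-\xi\one_\edge$ is still concealing.
Choose $\delta$ and $\eps$ such that $\delta x$ is admissible and Proposition~\ref{prop_conceal} applies to both $\delta x'$ and $\delta\one_\edge$.
Let $|d-d_0|<\eps$, and let $h$ lie in the neighbourhood on which $x$ is helpful.

By Proposition~\ref{prop_conceal}(i) and Fact~\ref{fact_conc}, both $F_{h,0}(\delta x')$ and $F_{h,0}(\delta\one_\edge)$ equal $\ex\log Z_{h,0}(\HH_0(d))+o(n)$.
With $c_1=\kappa\delta\xi r/q$, Proposition~\ref{prop_mono} now yields
\begin{align*}
F_{h,r}(0)&\leq F_{h,r}(\delta x)+o(n)\leq F_{h,r}(\delta x')-c_1n+o(n)\leq F_{h,0}(\delta x')-c_1n+o(n)\\
&=F_{h,0}(\delta\one_\edge)-c_1n+o(n)\leq F_{h,0}(0)-c_1n+o(n).
\end{align*}
An edit changes $\log Z_{h,r}$ by $O(1)$.
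Hence Fact~\ref{fact_conc} and Proposition~\ref{prop_couple} show that $Z_{h,r}(\G^*)\leq\eul^{-c_1n/2}Z_{h,0}(\G^*)$ w.h.p.

Cover the compact set $[0,bq\bar d]^q$ by finitely many such neighbourhoods, and take the least $\eps$ and the least $c_1$.
The functions $\log Z_{h,r}(\G^*)$ and $\log Z_{h,0}(\G^*)$ are $n$-Lipschitz in $h$ for the maximum norm.
A union bound over a finite net therefore shows that w.h.p.
\begin{equation}\label{eq_allh}
Z_{h,r}(\G^*)\leq\eul^{-c_1n/4}Z_{h,0}(\G^*)\qquad\text{for all }h\in[0,bq\bar d]^q .
\end{equation}

It remains to express $\mu_b$ through fields.
Let $\rho(\sigma)$ be the vector of class proportions of $\sigma$, which takes at most $(n+1)^q$ values $\rho$.
W.h.p.\ $\G^*$ has $O(n)$ edges, and then Fact~\ref{fact_post} gives
\begin{equation*}
b\Phi(\sigma)=-b\beta\Min(\sigma)+bgn\max_\rho\Big\{\rho\cdot\rho(\sigma)-\frac{\|\rho\|_2^2}2\Big\}+O(1).
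\end{equation*}
After exponentiating, bound the maximum from above by the sum over $\rho$, and from below by any single term. This yields
\begin{equation*}
\mu_b(\{\sigma:R(\SIGMA^*,\sigma)\geq r\})\leq O(1)\sum_\rho\frac{Z_{bg\rho,r}(\G^*)}{Z_{bg\rho,0}(\G^*)} .
\end{equation*}
Since $g\leq q\bar d$, the claim follows from~\eqref{eq_allh}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The intervals supplied by Lemma~\ref{lem_S} cover $(0,\dinf+\eps)$ for some $\eps>0$.
Fix $d$ in this range and $0<a\leq1$.
Condition on a ground truth with class sizes $n/q+o(n)$, and draw $\SIGMA$ from $\mu_b$.
Given $\SIGMA^*$, the set $S$ is independent of $(\G^*,\SIGMA)$.
By Hoeffding's inequality for sampling without replacement, the agreement of $\SIGMA$ computed on $S$ is within $a/2$ of $\agree(\SIGMA)$ with probability $1-\eul^{-\Omega(n)}$.

By~\eqref{eq_R} and Cauchy--Schwarz, the agreement on $S$ is at most $(qR(\SIGMA^*,\SIGMA))^{1/2}$.
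Hence, with $r=a^2/(4q)$,
\begin{equation*}
\ex\,\mu_b\big(\{\sigma:\agree(\sigma)\geq a,\ R(\SIGMA^*,\sigma)<r\}\big)=\eul^{-\Omega(n)} .
\end{equation*}
Markov's inequality and Lemma~\ref{lem_S} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
Apply Theorem~\ref{thm_main} with $b=\infty$, and let $a$ tend to zero slowly.
The bound on $L_{\G^*}(\SIGMA^*)$ follows from Fact~\ref{fact_post}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bal}]
We use the zero-temperature interpolation of~\cite{BGT}.
Let $m=\lfloor(n-n^{2/3})/q^2\rfloor$.
W.h.p.\ each planted class contains $q$ disjoint {\em blocks} of size $m$.
Condition on such a ground truth, and let $U$ be the union of the $q^2$ blocks.
Call a colouring of $U$ {\em flat} if it gives every colour to exactly $m$ vertices of each planted class.
For a multigraph $H$ on $U$, let $X(H)$ be the least number of monochromatic edges under a flat colouring.

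For $u,v\in U$ put
\begin{equation*}
w_0(u,v)=q^2\one\{u,v\text{ lie in the same block}\},\qquad w_1(u,v)=\psi(\SIGMA^*_u,\SIGMA^*_v).
\end{equation*}
Let $H_t$ receive, for each ordered pair $(u,v)$, an independent Poisson number of edges with mean $d((1-t)w_0+tw_1)(u,v)/(2|U|)$.
Adding $uv$ raises $X$ by one if $u,v$ have equal colours in all optimal flat colourings, and otherwise leaves $X$ unchanged.
This condition is an equivalence relation $\sim$, so its indicator is PSD.
The kernel $w_0-w_1=(w_0-1)+|\lambda|\chi(\SIGMA^*_u,\SIGMA^*_v)$ is PSD as well. Therefore
\begin{equation}\label{eq_bgt}
\frac{\mathrm d}{\mathrm dt}\ex X(H_t)=\frac d{2|U|}\sum_{u,v\in U}(w_1-w_0)(u,v)\,\pr[u\sim v]\leq0 .
\end{equation}

Up to $O(1)$ edges in expectation, $H_0$ is a disjoint union of copies of $\G(m,d/m)$, one on each block.
By hypothesis there is a vector of class sizes with which $\G(m,d/m)$ has a proper colouring with probability at least $m^{-O(1)}$.
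The least number of monochromatic edges for these class sizes changes by at most one per edge, so it is exponentially concentrated on the scale $m$.
Its mean is thus $o(m)$.
Using the $q$ cyclic shifts of this size vector on the $q$ blocks of each planted class produces a flat colouring.
Hence $\ex X(H_0)=o(n)$, and \eqref{eq_bgt} gives $\ex X(H_1)=o(n)$.

We can couple $H_1$ and $\G^*$ so that they differ in $O(n^{2/3})$ edges in expectation.
Extend an optimal flat colouring of $H_1$ to a balanced colouring $\sigma$ of $V_n$.
W.h.p.\ we have $\agree(\sigma)=O(n^{-1/3})$ and $\Min(\sigma)=o(n)$.
All balanced colourings have the same value of $\Nin$, so Fact~\ref{fact_post} gives $L^{\mathrm{bal}}_{\G^*}(\sigma)=o(1)$.
Finally, w.h.p.\ $\Nin(\SIGMA^*)=\Nin(\sigma)+o(n^2)$ and
\begin{equation*}
\Min(\SIGMA^*)=\frac{\din n}{2q}+o(n)=\frac{dn}{2(q-1)\eul^\beta+2}+o(n).
\end{equation*}
This yields the stated value of $L^{\mathrm{bal}}_{\G^*}(\SIGMA^*)$.
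\end{proof}

\end{document}
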